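# Global convergence of the feasible directions algorithm for nonlinear complementarity problems in the presence of degenerate points

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible directions algorithm of Herskovits and Mazorche was proved to converge when its Newton matrix is nonsingular on a whole compact level set. This excludes every degenerate point of that set, whether or not it is a solution. We study the same algorithm, with no safeguard added, and allow such points. We assume a compact level set, a Lipschitz Jacobian and a positivity condition on the kernel of the Newton matrix, which holds for positive definite Jacobians. The iterates then either converge to a solution or accumulate on a set of a special kind, called a trap. There are no traps for positive definite linear problems or for M-matrix Jacobians. Nor are there any for almost every member of an explicit family of perturbations of a map with locally Lipschitz Jacobian. Hence the algorithm solves generic smooth strongly monotone problems from every strictly feasible point. Three examples show that it can fail on a strongly monotone problem, on a monotone linear problem and on a P-matrix linear problem.

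**Keywords** Feasible direction algorithm · Interior point algorithm · Nonlinear complementarity problems · Degeneracy · Global convergence

## 1 Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^tF(x)=0. \tag{1}$$

Contact and free boundary models are typical sources of (1), see Ferris and Pang (1997). Writing $\bullet$ for the componentwise product, put

$$H(x)=x\bullet F(x),\qquad \phi(x)=x^tF(x),\qquad J(x)=\nabla H(x)=\operatorname{diag}F(x)+\operatorname{diag}(x)\nabla F(x),$$

and $\Omega_c=\{x: x\ge0,\ F(x)\ge0,\ \phi(x)\le c\}$.

The algorithm FDA-NCP of Herskovits and Mazorche (2009) backtracks along a perturbed Newton direction for $H=0$. It accepts the first strictly feasible point that passes Armijo's test for $\phi$. Their Theorem 1 gives global convergence if $\Omega_c$ is compact, $\nabla F$ is Lipschitz on $\Omega_c$, and $J$ is nonsingular throughout $\Omega_c$. Gutierrez et al. (2017) extended the method to mixed problems.

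The last hypothesis is severe, because row $i$ of $J(x)$ vanishes whenever $x_i=F_i(x)=0$. Take $F(x)=(1+2x_1-x_2,\ 1+2x_2-x_1)$. Its matrix is symmetric positive definite and its solution is nondegenerate. Yet the hypothesis fails at $(1,0)$ for every $c\ge3$.

Other interior point methods handle such points by controlling the distance to the boundary. Some keep the iterates in a neighborhood of the central path (Kojima et al. 1994; Wright and Ralph 1996). Others reduce a logarithmic potential (Wang et al. 1996). For linear programming, Kojima et al. (1993) use neither device, but compute the step from the distance to the boundary by a special rule. These analyses cover monotone problems outside our hypotheses, but they do not apply to FDA-NCP, whose line search may accept a point arbitrarily near the boundary. Failures of other Newton and interior point iterations were exhibited by Mascarenhas (1997), Wächter and Biegler (2000) and Byrd et al. (2004).

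We leave the algorithm unchanged and weaken the hypothesis. To our knowledge, no earlier convergence theorem for this step rule allows $J$ to be singular on $\Omega_c$. The results are as follows.

- Theorem 1 replaces nonsingularity by a positivity condition on $\ker J$. It shows that the iterates converge to a solution unless they accumulate on a trap. The theorem of Herskovits and Mazorche is a special case.
- Corollary 1 excludes traps for M-matrix Jacobians, and for maps with convex components and positive definite Jacobian. In particular, every positive definite linear problem is solved from every strictly feasible point. Proposition 1 treats symmetric positive semidefinite linear problems.
- Theorem 2 shows that traps are absent for almost every member of a finite-dimensional family of perturbations of any map with locally Lipschitz Jacobian.
- Theorem 4 gives three failures. They show that traps can capture the iterates, and that in the linear case positive definiteness cannot be relaxed to monotonicity or to the P-property.

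Sections 2 to 4 give the definitions, the ideas and the algorithm. Global and asymptotic convergence are studied in Sections 5 and 6. The counterexamples are in Section 7, and conclusions follow.

## 2 Preliminary concepts

A point is *strictly feasible* if $x>0$ and $F(x)>0$. We write $E=(1,\dots,1)^t$. Positive definite matrices need not be symmetric.

**Definition 1** For $x\in\Omega_c$, let $Z(x)=\{i:x_i=F_i(x)=0\}$. The point $x$ is **degenerate** if $Z(x)\neq\emptyset$.

**Definition 2** A point $x'$ is a **predecessor** of $x$ if $x'\ne x$ and $J(x')(x-x')=0$. A **trap** is a nonempty compact set $K\subset\Omega_c$ of degenerate points, on which $\phi$ is constant, such that every point of $K$ has a predecessor in $K$.

**Definition 3** A matrix $A$ is **diagonally stable** if $\Lambda A$ is positive definite for some positive diagonal matrix $\Lambda$.

For a matrix $A$ with nonpositive off-diagonal entries, the following are equivalent (Berman and Plemmons 1994, Chapter 6, Theorem 2.3):

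- $A$ is a nonsingular M-matrix;
- $Av>0$ for some $v>0$;
- $A^{-1}$ exists and is nonnegative;
- $A$ is diagonally stable.

With $r=F(x+h)-F(x)-\nabla F(x)h$, we have the identity

$$H(x+h)-H(x)=J(x)h+h\bullet\nabla F(x)h+(x+h)\bullet r. \tag{2}$$

## 3 Basic ideas of the analysis

The original proof rests on a uniform bound for the search direction. No such bound is available near a degenerate point $\bar x$ with $\phi(\bar x)>0$, and we do not try to bound the step length there.

Instead, we show that a weighted sum of the products $H_i$, $i\in Z(\bar x)$, increases at every late iteration near $\bar x$. Its increase also bounds the change of the whole vector $H$. Since this sum vanishes at $\bar x$, the iterates cannot approach $\bar x$ gradually. They can only jump to it from a distance, and in the limit such a jump starts at a predecessor of $\bar x$.

Failure therefore requires an endless chain of jumps between degenerate points. Such a chain can be excluded by a monotone quantity or by counting equations.

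## 4 The algorithm FDA-NCP

This is the algorithm of Herskovits and Mazorche (2009).

**Parameters:** $c>0$, $\eta,\nu\in(0,1)$, $\beta\in(1,2]$ and $0<\rho_0<\min\{1,c^{1-\beta}\}$.

**Initial data:** a strictly feasible $x^0$ with $\phi(x^0)<c$.

**Step 1** Put $\rho^k=\rho_0\,\phi(x^k)^\beta/n$ and solve

$$J(x^k)d^k=\rho^kE-H(x^k). \tag{3}$$

**Step 2** Let $t^k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that $x^k+td^k$ is strictly feasible and

$$\phi(x^k+td^k)<\phi(x^k)+t\eta\,\nabla\phi(x^k)^td^k. \tag{4}$$

**Step 3** Put $x^{k+1}=x^k+t^kd^k$ and repeat.

We write $\phi_k=\phi(x^k)$, $h^k=x^{k+1}-x^k$ and $\sigma=\rho_0c^{\beta-1}<1$. Summing the rows of (3) gives

$$-\nabla\phi(x^k)^td^k=\phi_k-n\rho^k\ge(1-\sigma)\phi_k. \tag{5}$$

Thus the iterates stay in $\Omega_c$, $\phi_k$ decreases to some $\phi_\infty\ge0$, and $\rho^k\ge\rho_\infty:=\rho_0\phi_\infty^\beta/n$.

## 5 Study of global convergence

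**Assumption 1** The set $\Omega_c$ is compact.

**Assumption 2** The Jacobian $\nabla F$ is Lipschitz on $\Omega_c$, and on a neighborhood of each degenerate point of $\Omega_c$.

**Assumption 3** For each $x\in\Omega_c$ there are numbers $\lambda_i>0$, $i\in Z(x)$, such that

$$\sum_{i\in Z(x)}\lambda_ih_i\,(\nabla F(x)h)_i>0\qquad\text{for all } h\in\ker J(x)\setminus\{0\}.$$

At a nondegenerate point the sum is empty, so Assumption 3 says that $J(x)$ is nonsingular. In particular, (3) is uniquely solvable. The original hypotheses imply all three assumptions, since they allow neither degenerate points nor a nontrivial kernel.

Assumption 3 also holds wherever $\nabla F(x)$ is diagonally stable. Indeed, let $h\in\ker J(x)\setminus\{0\}$ and $g=\nabla F(x)h$. For $i\notin Z(x)$, the equation $F_i(x)h_i+x_ig_i=0$ gives $h_ig_i\le0$. The sum above is then at least $h^t\Lambda g>0$.

### 5.1 The main theorem

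Lemmas 1 and 2 use only Assumptions 1 and 2 and the nonsingularity of $J$ at strictly feasible points. Lemma 1 is essentially the step estimate of Herskovits and Mazorche. Let $\gamma$ be a Lipschitz constant for all $\nabla H_i$ on $\Omega_c$.

**Lemma 1** *The tests of Step 2 hold for every $t\in(0,1]$ such that*

$$\gamma t\|d^k\|^2<\min\{\rho^k,\ (1-\eta)(1-\sigma)\phi_k/n\}. \tag{6}$$

*Proof* Let $s$ be the largest number in $[0,t]$ with $[x^k,x^k+sd^k]\subset\Omega_c$. It is positive, since $x^k$ is strictly feasible and $\phi_k<c$. By (3) and Taylor's formula,

$$|H_i(x^k+sd^k)-(1-s)H_i(x^k)-s\rho^k|\le\gamma s^2\|d^k\|^2. \tag{7}$$

By (5) and (6), $H(x^k+sd^k)>0$ and (4) holds at $s$. So $x^k+sd^k$ is strictly feasible and interior to $\Omega_c$, which forces $s=t$. □

**Lemma 2** *If $\phi_\infty>0$, then $t^k\to0$ and $J$ is singular at every accumulation point of $\{x^k\}$.*

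*Proof* By (4) and (5), $\phi_k-\phi_{k+1}\ge\eta(1-\sigma)\phi_\infty t^k$, so $t^k\to0$. Along a subsequence converging to a point where $J$ is nonsingular, $d^k$ would be bounded. Lemma 1 would then bound $t^k$ away from zero. □

**Lemma 3** *Under Assumption 3, each $\bar x\in\Omega_c$ is an isolated solution of $H(x)=H(\bar x)$.*

*Proof* Suppose that other solutions $y^l$ tend to $\bar x$. Put $\tau_l=\|y^l-\bar x\|$ and pass to a subsequence with $(y^l-\bar x)/\tau_l\to h$. Then $\|h\|=1$ and $J(\bar x)h=0$. For $i\in Z(\bar x)$,

$$0=H_i(y^l)/\tau_l^2\to h_i(\nabla F(\bar x)h)_i .$$

This contradicts Assumption 3. □

**Lemma 4** *Let Assumptions 1–3 hold and $\phi_\infty>0$. Let $\bar x\in\Omega_c$ be degenerate, with weights $\lambda_i$, and put $W=\sum_{i\in Z(\bar x)}\lambda_iH_i$. For every sufficiently small closed ball $B$ centered at $\bar x$ there is $C>0$ such that*

$$\|H(x^{k+1})-H(x^k)\|\le C\,[W(x^{k+1})-W(x^k)] \tag{8}$$

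*whenever $k$ is large and $x^k,x^{k+1}\in B$.*

*Proof* Write $Z=Z(\bar x)$ and $Q_x(h)=\sum_{i\in Z}\lambda_ih_i(\nabla F(x)h)_i$. A quadratic form that is positive definite on $\ker A$ becomes positive definite after adding a large multiple of $\|Ah\|^2$ (Debreu 1952). Hence, by Assumption 3 and continuity, there are $a,b>0$ such that, for small $B$,

$$Q_x(h)+b\|J(x)h\|^2\ge2a\|h\|^2\qquad(x\in B,\ h\in\mathbb R^n).$$

Take $B$ so small that $\nabla F$ is Lipschitz on it. The remainder in (2) is then $O(\|h\|^2)$ when $x,x+h\in B$. Since $\bar x_i=H_i(\bar x)=0$ for $i\in Z$, after shrinking $B$ we also have, for such $x$ and $h$,

$$\sum_{i\in Z}\lambda_i|(x_i+h_i)r_i|\le a\|h\|^2,\qquad H_i(x)\le\rho_\infty/2\quad(i\in Z).$$

Apply (2) with $x=x^k$ and $h=h^k$, noting that $J(x^k)h^k=t^k(\rho^kE-H(x^k))=O(t^k)$. We obtain

$$W(x^{k+1})-W(x^k)\ge\frac{\rho_\infty t^k}{2}\sum_{i\in Z}\lambda_i+a\|h^k\|^2-O\big((t^k)^2\big).$$

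By Lemma 2, the right side is at least a positive multiple of $t^k+\|h^k\|^2$ for large $k$. On the other hand, (2) gives $\|H(x^{k+1})-H(x^k)\|=O(t^k+\|h^k\|^2)$. □

**Theorem 1** *Under Assumptions 1–3, either the sequence generated by FDA-NCP converges to a solution of (1), or its set of accumulation points is a trap. In particular, if $\Omega_c$ contains no trap, the sequence converges to a solution for every admissible choice of the parameters and of $x^0$.*

*Proof* The set $K$ of accumulation points is nonempty and compact, and $\phi=\phi_\infty$ on it. We have

$$J(x^k)h^k=t^k(\rho^kE-H(x^k))\to0. \tag{9}$$

This follows from Lemma 2 if $\phi_\infty>0$, and from $\rho^k\to0$ and $H(x^k)\to0$ otherwise.

*Case $\phi_\infty>0$.* By Lemma 2 and Assumption 3, all points of $K$ are degenerate. Fix $\bar x\in K$. Choose $B$ as in Lemma 4, so small that $\bar x$ is the only solution of $H(x)=H(\bar x)$ in $B$ (Lemma 3).

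The sequence leaves $B$ infinitely often. Otherwise (8) would make the positive numbers $W(x^k)$ eventually nondecreasing, although a subsequence of them tends to $W(\bar x)=0$.

Take indices $l\to\infty$ with $x^l\to\bar x$. Let $m=m(l)\le l$ be the least index such that $x^m,\dots,x^l$ all lie in $B$. Then $m\to\infty$ and $x^{m-1}\notin B$. Summing (8) gives

$$\|H(x^l)-H(x^m)\|\le C\,[W(x^l)-W(x^m)]\le C\,W(x^l)\to0 .$$

Every limit point of $x^m$ therefore solves $H(x)=H(\bar x)$ in $B$, so $x^m\to\bar x$. Along a subsequence, $x^{m-1}\to x'\in K$, and $x'\ne\bar x$ because $x^{m-1}\notin B$. By (9), $J(x')(\bar x-x')=0$. Thus $K$ is a trap.

*Case $\phi_\infty=0$.* Now $K$ consists of solutions, and it is finite by Lemma 3. If it is a single point, the sequence converges to that point.

Otherwise, fix $\bar x\in K$ and a closed ball around it containing no other point of $K$. The sequence enters and leaves this ball infinitely often, and the iterates inside it tend to $\bar x$. Applying (9) to the entering steps gives a predecessor of $\bar x$ in $K$. Applying it to the leaving steps shows that $J(\bar x)$ is singular, so $\bar x$ is degenerate. Again $K$ is a trap. □

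### 5.2 Problems without traps

**Corollary 1** *Let Assumptions 1 and 2 hold. The sequence converges to a solution in each of the following cases.*

(a) *$J$ is nonsingular on $\Omega_c$.*

(b) *The functions $F_i$ are convex, and there is a positive diagonal $\Lambda$ such that $\Lambda\nabla F(x)$ is positive definite for all $x\in\Omega_c$.*

(c) *$\nabla F(x)$ is a nonsingular M-matrix for all $x\in\Omega_c$.*

*Proof* Assumption 3 holds in all three cases. In case (a) there are no degenerate points, and so no traps.

In the other cases we find a continuous $V$ with $V(x')<V(x)$ whenever $x,x'\in\Omega_c$ and $x'$ is a predecessor of $x$. A minimizer of $V$ on a trap would then have no predecessor in that trap, which is impossible. Put $h=x-x'$.

(b) Take $V=E^t\Lambda H$. Convexity gives $r\ge0$ in (2), applied at $x'$. Hence $V(x)-V(x')\ge h^t\Lambda\nabla F(x')h>0$.

(c) Let $Z=Z(x')$, let $R$ be its complement, and write $J=J(x')$. We have $h_Z=x_Z\ge0$, and the off-diagonal entries of $J$ are nonpositive. So

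$$J_{RR}h_R=-J_{RZ}h_Z\ge0 .$$

Choose $v>0$ with $\nabla F(x')v>0$. Then $(Jv)_R>0$, and hence $J_{RR}v_R>0$. Thus $J_{RR}^{-1}\ge0$ and $h\ge0$. Take $V(x)=E^tx$. □

Case (a) is the original theorem. Case (b) contains every $F(x)=Mx+q$ with $M$ diagonally stable. Here Assumption 1 holds for all $c$, because $E^t\Lambda H$ is a strongly convex quadratic that is bounded above on $\Omega_c$. This covers the finite difference membrane and dike models of Herskovits and Mazorche, from any strictly feasible point. Case (c) includes semilinear obstacle problems $F_i(x)=(Ax)_i+f_i(x_i)$, where $A$ is a nonsingular M-matrix and the $f_i$ are smooth and nondecreasing.

Singular symmetric matrices may violate Assumption 3, but a variant of the argument applies to them.

**Proposition 1** *Let $F(x)=Mx+q$ with $M$ symmetric positive semidefinite. Then the sequence is well defined and bounded, and all its accumulation points solve (1).*

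*Proof* Monotonicity makes $J$ nonsingular at strictly feasible points. It also gives $x^tF(x^0)+F(x)^tx^0\le\phi(x)+\phi(x^0)$, so $\Omega_c$ is compact.

Suppose $\phi_\infty>0$, so that $t^k\to0$. Summing (2) and using $\phi_{k+1}<\phi_k$ gives $(h^k)^tMh^k\le ct^k$. Hence $Mh^k\to0$, and (2) yields $H(x^{k+1})-H(x^k)\to0$.

By Lemma 2, no accumulation point is strictly feasible. Choose a maximal nonempty index set $S$ such that $W=\sum_{i\in S}H_i$ satisfies $\liminf W(x^k)=0$. Take indices $k\to\infty$ with $W(x^{k+1})<W(x^k)$ and $W(x^{k+1})\to0$. Along them $W(x^k)\to0$. By maximality, $H_j(x^k)$ stays away from zero for $j\notin S$. For such $j$, the inequality $4ab\le(a+b)^2$ gives

$$h_j^k(Mh^k)_j\le\frac{(J(x^k)h^k)_j^2}{4H_j(x^k)}=O\big((t^k)^2\big).$$

Since $(h^k)^tMh^k\ge0$, (2) yields

$$W(x^{k+1})-W(x^k)\ge t^k\big(\rho_\infty-W(x^k)\big)-O\big((t^k)^2\big)>0$$

for large $k$, a contradiction. □

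### 5.3 Generic problems

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$ of degree at most $3n+2$. For $P\in\mathcal P$ put

$$F_P=F+\nabla\big(e^{-\|x\|^2}P(x)\big).$$

If $F$ is the gradient of an energy, so is $F_P$. Testing genericity on a finite-dimensional family is the idea of prevalence, see Hunt et al. (1992).

**Theorem 2** *Let $\nabla F$ be locally Lipschitz. For Lebesgue almost every $P\in\mathcal P$, the problem defined by $F_P$ has no trap, for any $c$, and no degenerate solution.*

*Proof* The derivatives of $P$ of order at most two can be prescribed at any $N\le n+1$ distinct points. To do this at one point, multiply a quadratic by the cubes of $N-1$ affine functions, each vanishing at one of the other points but not at the chosen one. Then add the results. The same derivatives of $e^{-\|x\|^2}P$ can therefore be prescribed.

Suppose that $G=F_P$ has a trap. Taking successive predecessors gives degenerate points $y^0,\dots,y^{n+1}$ such that $v^j=y^{j-1}-y^j$ is nonzero and lies in the kernel of the Newton matrix of $G$ at $y^j$. After renumbering, one of two cases holds:

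1. $y^1,\dots,y^N$ are distinct and $N=n+1$;
2. $y^1,\dots,y^N$ are distinct, $y^0=y^N$ and $2\le N\le n$.

Fix the case, the number $N$, the supports $I_j$ of $y^1,\dots,y^N$, and indices $i_j\in Z(y^j)$. There are finitely many such choices. A configuration $u$ consists of the positive coordinates of $y^1,\dots,y^N$, together with $y^0$ in case 1. Configurations with these points distinct and all $v^j\neq0$ form an open subset of $\mathbb R^m$. Here $m=\sum_j|I_j|+n$ in case 1, and $m=\sum_j|I_j|$ in case 2.

The polynomial $P$ satisfies, for $j=1,\dots,N$,

$$G_{i_j}(y^j)=0,\qquad G_i(y^j)v_i^j+y_i^j\,(\nabla G(y^j)v^j)_i=0\quad(i\in I_j). \tag{10}$$

These are $m'=\sum_j|I_j|+N$ equations, and $m'>m$ in both cases. They have the form $L(u)P=b(u)$, with $L(u)$ linear and $L,b$ locally Lipschitz in $u$.

The map $L(u)$ is onto $\mathbb R^{m'}$. Indeed, a symmetric matrix can send $v^j\neq0$ to any vector, so all the vectors $G(y^j)$ and $\nabla G(y^j)v^j$ can be prescribed independently. Moreover, $y_i^j>0$ for $i\in I_j$.

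Locally in $u$, (10) therefore expresses $m'$ coefficients of $P$ as locally Lipschitz functions of $u$ and the remaining coefficients. So the exceptional $P$ lie in countably many locally Lipschitz images of open sets of dimension $\dim\mathcal P-m'+m<\dim\mathcal P$. They form a null set.

A degenerate solution with support $I$ has $|I|$ free coordinates and satisfies $|I|+1$ equations $G_i=0$. The same argument applies. □

**Corollary 2** *Let $F$ be strongly monotone with locally Lipschitz Jacobian. For almost every $P$ in a neighborhood of $0$, FDA-NCP applied to $F_P$ converges to the unique solution, for all admissible parameters and all strictly feasible initial points. This solution is nondegenerate.*

*Proof* For small $P$ the Jacobian of the perturbation is uniformly small, so $F_P$ is strongly monotone. Assumptions 1–3 then hold for every $c$. Apply Theorems 1 and 2. □

## 6 Study of asymptotic convergence

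The superlinear rate of Herskovits and Mazorche (2009, Theorem 2) needs nonsingularity only at the limit. We include the short argument, because it applies in particular to Corollary 2.

**Theorem 3** *Let Assumptions 1–3 hold, let $\beta<2$, and let $x^k$ converge to a nondegenerate solution $x^*$. Then $t^k=1$ for large $k$, and $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^\beta)$.*

*Proof* As $J(x^*)$ is nonsingular, $\|d^k\|=O(\phi_k)$. So (6) holds with $t=1$ for large $k$, and (7) gives $\phi_{k+1}=O(\phi_k^\beta)$. At feasible points near $x^*$, the value $\phi(x)=\|H(x)\|_1$ lies between two positive multiples of $\|x-x^*\|$. □

## 7 Study of counterexamples

We take $\nu=4/5$ and $\rho_0=1/4$, the values used in the experiments of Herskovits and Mazorche when $\phi\ge1$.

**Theorem 4** *Let $\beta\in(1,2]$ and $\eta\in(0,1)$. Each class below contains a problem, satisfying Assumptions 1 and 2, for which FDA-NCP is well defined and has $\phi_\infty>0$ from some admissible initial point:*

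(i) *gradients of analytic strongly convex functions, with $n=3$;*

(ii) *monotone affine maps, with $n=4$;*

(iii) *affine maps with a P-matrix, with $n=4$.*

We find the orbits first in rescaled variables, and then correct them by the classical Lyapunov–Perron argument.

**Lemma 5** *Let $\Psi(z,z^+,s)\in\mathbb R^m$ be $C^2$ near $(z^*,z^*,0)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ and vanish there. Let $A$ and $B$ be its derivatives in $z$ and $z^+$ at that point, and suppose that one of them is nonsingular. For every small $s_0>0$ there is a sequence $z^k\to z^*$ such that*

$$\Psi(z^k,z^{k+1},s_0\nu^k)=0\ \ (k\ge0),\qquad \sup_k\|z^k-z^*\|=O(s_0).$$

*Proof* The polynomial $\det(A+\zeta B)$ is not identically zero. Choose $\tau\in(\nu,1)$ so that it has no root on $|\zeta|=\tau$. On that circle,

$$(A+\zeta B)^{-1}=\sum_{j\in\mathbb Z}R_j\zeta^j,\qquad \sum_j\|R_j\|\tau^j<\infty,$$

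with real matrices $R_j$. On sequences with norm $\sup_k\tau^{-k}\|f_k\|$, the operator $(Rf)_k=\sum_{l\ge0}R_{l-k}f_l$ is bounded. It satisfies $A(Rf)_k+B(Rf)_{k+1}=f_k$.

Put $N(e,e^+,s)=\Psi(z^*+e,z^*+e^+,s)-Ae-Be^+$, and consider the map

$$e\mapsto-R\big(N(e_k,e_{k+1},s_0\nu^k)\big)_{k\ge0}.$$

Its value at $0$ has norm at most $C_1s_0$. On the ball of radius $2C_1s_0$ its Lipschitz constant is $O(s_0)$. For small $s_0$ it has a fixed point $e$ in that ball, and $z^k=z^*+e_k$ is the required sequence. □

In each example we apply Lemma 5 to a rescaled form of

$$J(x)(x^+-x)-t\,(\rho E-H(x))=0,\qquad \rho=\phi(x)^\beta/(4n), \tag{11}$$

with $s_0$ a high power of $\nu$. The matrix $J$ is nonsingular at strictly feasible points, so (11) means $x^+=x+td$.

To show that Step 2 returns this $t$, we check three facts:

- the points are strictly feasible;
- inequality (4) holds;
- the trial step $t/\nu$, and hence every larger one, makes a coordinate negative.

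In all three examples $1\le\phi_\infty^\beta\le9$, so $\phi_\infty^{\beta-1}\le3$. Hence $\rho_0=1/4$ is admissible for $c$ slightly above $\phi_\infty$, and $\phi(x^0)<c$ when $s_0$ is small.

### 7.1 A strongly convex energy

With $u=x_1+x_2$ and $v=x_1-x_2$, let $F=\nabla\Phi$, where

$$\Phi=\frac u2+\frac{v^2}4+5(u-1)^2+\frac1{\pi^2}\sin(2\pi u)\cos\frac{\pi v}2+\frac{x_3^2}2 .$$

We have $\Phi_{uu}\ge6$, $\Phi_{vv}\ge1/4$ and $|\Phi_{uv}|\le1$. So $\Phi$ is strongly convex, and Assumptions 1–3 hold. Also, $\Phi$ is symmetric in $x_1,x_2$.

At $(x_1,x_2)=(1,0)$ the third derivatives of $\Phi$ vanish, and

$$(F_1,F_2)=(1,0),\qquad \frac{\partial(F_1,F_2)}{\partial(x_1,x_2)}=\frac12\begin{pmatrix}17&19\\19&25\end{pmatrix}.$$

Put $s=t$, $z=(a,b,\xi)$ and

$$x=(1+ta,\ tb,\ \xi),\qquad x^+=(\nu tb^+,\ 1+\nu ta^+,\ \xi^+).$$

By the symmetry, consecutive steps have the same form. The first two rows of (11) vanish at $t=0$. Dividing them by $t$ gives an analytic $\Psi$, whose components at $t=0$ are

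$$\tfrac{19}2\nu(a^++b^+)-17a-19b+1-\rho,\qquad \tfrac{19}2a+\tfrac{31}2b-\rho,\qquad 2\xi(\xi^+-\xi),$$

with $\rho=(1+\xi^2)^\beta/12$. They vanish at $z=z^+=z^*$, where $a=-1/8$, $b=1/8$, and $\xi>0$ solves $(1+\xi^2)^\beta=9$. There $\rho=3/4$ and $A$ is nonsingular.

The resulting points are strictly feasible, since $x_2/t$ is near $1/8$ and $F_2/t$ is near $3/8$. The trial step $t/\nu$ makes $x_1$ negative. Finally,

$$H_1+H_2=1+\tfrac{19}2t(a+b)+O(t^2),\qquad a+b=O(s_0).$$

So the decrease of $\phi$, divided by $t$, is near $\xi^2-\rho=\phi_\infty-7/4$. This exceeds $\phi_\infty-9/4$, the limit of $\phi-3\rho$, and (4) holds.

The iterates accumulate on the trap $\{(1,0,\xi),(0,1,\xi)\}$. Thus the second alternative of Theorem 1 occurs, and "almost every" cannot be removed from Corollary 2.

### 7.2 A monotone linear problem

Let

$$F(x)=(1+x_3-x_2,\ 1+x_1-x_3,\ 1+x_2-x_1,\ 1).$$

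The matrix is skew-symmetric and $\phi(x)=E^tx$, so $\Omega_c$ is compact. The map commutes with cyclic shifts of the first three coordinates. Put $s=t$, $z=(a,b,w,\xi)$ and

$$x=(1+t(w-a-b),\ ta,\ tb,\ \xi),\qquad x^+=(\nu ta^+,\ \nu tb^+,\ 1+\nu t(w^+-a^+-b^+),\ \xi^+).$$

Let $\Psi$ consist of row 2, row 3 and the sum of rows 1–3 of (11), each divided by $t$, followed by row 4. At $t=0$ its components are

$$2\nu b^+-4a-\rho,\qquad 2a+2b-w-\rho,\qquad \nu w^+-w+1-3\rho,\qquad \xi^+-\xi,$$

with $\rho=(1+\xi)^\beta/16$. They vanish at $z=z^+=z^*$ given by

$$\rho=\tfrac{25}{78},\qquad (a,b,w)=\rho\,\big(\tfrac1{20},\tfrac34,\tfrac35\big),\qquad (1+\xi)^\beta=\tfrac{200}{39},$$

and $A$ is nonsingular there.

The points are strictly feasible, since $a,b>0$, $F_1$ is near $1$, $F_2$ is near $2$, and $F_3/t=2a+b-w$ is near $\rho/4$. Inequality (4) holds because $\phi$ is linear. The trial step $t/\nu$ makes $x_1$ negative. The iterates circle among three degenerate points, with $\phi_\infty=1+\xi$.

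### 7.3 A P-matrix linear problem

For $y\in\mathbb R^3$, with indices modulo 3, put

$$(Cy)_i=\frac{182\,y_i-226\,y_{i+1}+6931\,y_{i+2}}{1649},\qquad (Sy)_i=y_{i+1}.$$

All principal minors of $C$ are positive, $C$ commutes with $S$, and $C(1,4,12)^t=(50,3,18)^t$.

Let $F(y,\xi)=(Cy,\xi)$. The feasible set is a closed cone, on which the quadratic form $\phi$ vanishes only at $0$. So $\Omega_c$ is compact. Put $t=s^2$, $z=(y,\xi)$ and

$$x=(sy,\ \xi),\qquad x^+=(\nu sSy^+,\ \xi^+).$$

Divide the first three rows of (11) by $s^2$. At $s=0$ we obtain

$$\nu\,[Sy^+\bullet Cy+y\bullet SCy^+]-2\,y\bullet Cy-\rho E,\qquad 2\xi(\xi^+-\xi),$$

with $\rho=\xi^{2\beta}/16$. For $y=y^+=\varepsilon(1,4,12)$, each of the first three components equals $\tfrac{312}5\varepsilon^2-\rho$. So we take $\xi=1$ and $\varepsilon=\sqrt{5/4992}$. The matrix $B$ is nonsingular, because $\operatorname{diag}(Cy)+\operatorname{diag}(y)C$ is a P-matrix.

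The points are strictly feasible, since $y$ and $Cy$ are positive. The ratio $x_3^+/x_3$ is near $1/15$, so the trial step $t/\nu$ multiplies $x_3$ by nearly $-1/6$.

The sum $H_1+H_2+H_3$ decreases, being multiplied by nearly $\nu^2$. The decrease of $H_4$, divided by $t$, is near $15/16$, while $\phi-4\rho$ is near $3/4$. So (4) holds.

The iterates converge to $(0,0,0,1)$, which is not a solution. A single point is not a trap, so Assumption 3 cannot be replaced in Theorem 1 by the P-property of $\nabla F$. This completes the proof of Theorem 4. □

## 8 Conclusions

The global convergence of FDA-NCP does not require a nonsingular Newton matrix on the whole level set. Under Assumptions 1–3, the only obstruction is a trap. This gives convergence of the unmodified algorithm for diagonally stable linear problems, for M-matrix Jacobians on a compact level set, and for generic smooth strongly monotone problems.

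The examples show that neither monotonicity nor the P-property is sufficient, even for linear problems. They also show that strong monotonicity is not sufficient for every nonlinear problem.

We have not obtained an iteration bound. The failing orbits start from specially chosen points, and we do not know whether the algorithm solves every monotone linear problem from almost every strictly feasible point.
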